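\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\inj}{inj}
\newcommand{\Ex}{\mathbf E}

\title{Continuous functions of $n$ variables can be approximated by
expressions with $O(n^{1+\varepsilon})$ additions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider expressions built from the coordinate functions by addition
and by composition with continuous univariate functions, without reuse of
intermediate results. Kolmogorov's formula is such an expression and has
about $2n^2$ additions. We prove that, for every $\varepsilon>0$, every
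continuous function on a compact subset of $\mathbb R^n$ can be uniformly
approximated by expressions with at most $C_\varepsilon n^{1+\varepsilon}$
additions. The bound depends neither on the function nor on the accuracy.
It remains valid if only two univariate functions are allowed, namely
$1-t/2$ and one specially constructed smooth function. We also show that
at least a constant multiple of $n\log n$ additions is necessary.
\end{abstract}

\section{Introduction}

In a superposition of univariate functions and sums, addition is the only
operation through which different variables interact. The number of
additions therefore measures the multivariate part of the work. A function
that depends on all of its $n$ variables needs at least $n-1$ of them.

That finitely many additions always suffice follows from the work of
Arnold~\cite{Arnold} and Kolmogorov~\cite{Kolmogorov} on Hilbert's 13th
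problem. By Kolmogorov's theorem, there are continuous functions
$\psi_{lj}$ such that every $f\in C([0,1]^n)$ has the form
\begin{equation}\label{eq:kart}
f(x_1,\dots,x_n)=\sum_{l=1}^{2n+1}\Phi_l\Bigl(\sum_{j=1}^n\psi_{lj}(x_j)\Bigr)
\end{equation}
with continuous $\Phi_l$. This formula has $2n^2+n-1$ additions. The
refinements of Lorentz~\cite{Lorentz} and Sprecher~\cite{Sprecher} use
fewer distinct functions, but not fewer additions.
Sternfeld~\cite{Sternfeld} showed that for $n\ge2$ and fixed inner
functions the number $2n+1$ cannot be lowered.

The quadratic count passed into neural network theory. The networks of
fixed size with continuous activations constructed
in~\cite{MP,GI,Yarotsky,SYZ} approximate every continuous function
uniformly. They rest on \eqref{eq:kart} and, when written out, contain on
the order of $n^2$ additions or more. In~\cite{MMY} the number of
parameters is reduced to $O(n)$, but the same subnetworks are evaluated
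repeatedly. Much smaller networks are available if the activation may be
discontinuous or the error is measured in $L^p$; see~\cite{CWW} and the
comparison given there. Gashkov (see, e.g.,~\cite{Gashkov}) studied
approximation by formulas in prescribed bases, where all operations are
counted and the size is estimated in terms of the accuracy.

Recently Ismailov~\cite{Ismailov} proved that any continuous non-affine
function, together with $1-t/2$ and the coordinate functions, generates a
dense class under addition and composition. In that construction the
number of additions grows with the accuracy, while \eqref{eq:kart} keeps
it bounded at a quadratic price. This raises the following question.

\begin{center}
\emph{How many additions must an expression contain in order to
approximate an arbitrary continuous function of $n$ variables with
arbitrary accuracy?}
\end{center}

We determine the exponent. For every $\varepsilon>0$, it is enough to use
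$C_\varepsilon n^{1+\varepsilon}$ additions (Theorem~\ref{thm:main}), even
if the only univariate functions are $1-t/2$ and one suitably constructed
smooth function (Corollary~\ref{cor:two}). On the other hand, a constant
multiple of $n\log n$ additions is necessary (Theorem~\ref{thm:lower}).

Additions are counted in the expression as it is written, so a
subexpression that is needed twice is paid for twice. This is more
restrictive than counting the nodes of a network, in which a value may be
passed to many other nodes. We know of no earlier subquadratic bound for
expressions. Our upper bound concerns uniform approximation, and we do not
claim it for exact representation.

Several ideas in the proof have classical sources. We use Baire category
in the manner of Kahane~\cite{Kahane}, and duality with measures in the
manner of Sternfeld~\cite{Sternfeld}. Performing an operation and later
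undoing it is the device of Barrington~\cite{Barrington} and of Ben-Or and
Cleve~\cite{BC}. Recursive compression and decoding from lists on
expanders come from coding theory~\cite{Spielman,GuruswamiIndyk}. The
comparison of unknowns with generic equations behind
Lemma~\ref{lem:naming} was suggested by Hrushovski's
predimension~\cite{Hrushovski}.

In Section~\ref{sec:main} we deduce the upper bound from a theorem on
recovering a point from a few of its coordinates. That theorem is proved
in Section~\ref{sec:recovery}. Section~\ref{sec:remarks} contains two
remarks, and Section~\ref{sec:lower} gives the lower bound.

\section{Approximation by short expressions}\label{sec:main}

\emph{Expressions} are defined recursively. The variables $x_1,\dots,x_n$
are expressions. If $E,E'$ are expressions and
$\varphi:\mathbb R\to\mathbb R$ is continuous, then $E+E'$ and
$\varphi(E)$ are expressions. The \emph{size} of an expression is the
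number of occurrences of variables in it, that is, the number of additions
plus one.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that,
for every $n$ and every compact set $K\subset\mathbb R^n$, the expressions
of size at most $C_\varepsilon n^{1+\varepsilon}$ are dense in $C(K)$.
\end{theorem}

Let $\mathcal E_s$ denote the closure in $C([0,1]^n)$ of the expressions of
size at most $s$. It is closed under composition with continuous
univariate functions, and
$\mathcal E_s+\mathcal E_{s'}\subset\mathcal E_{s+s'}$. We write
$[N]=\{1,\dots,N\}$.

\subsection*{Two ways of saving additions}

A \emph{gate} is a continuous function $G:[0,1]^2\to[0,1]$ that is
nondecreasing in its first variable. A \emph{chain} of length $k$ in the
variables $y_1,\dots,y_N$ is a function $v_k$ obtained from a recursion
\begin{equation}\label{eq:chain}
v_0=0,\qquad v_p=G_p(v_{p-1},y_{\omega(p)}),\quad p=1,\dots,k,
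\end{equation}
with gates $G_p$ and indices $\omega(p)\in[N]$. Applying \eqref{eq:kart}
to every gate would give an expression of size exponential in $k$. For
approximation, linear size is enough.

\begin{lemma}\label{lem:chain}
If $y_1,\dots,y_N\in\mathcal E_s$ take values in $[0,1]$, then every chain
of length $k$ in these functions belongs to $\mathcal E_{7ks}$.
\end{lemma}

\begin{proof}
It suffices to approximate a gate $G(a,b)$ uniformly by expressions in
which $a$ occurs once and $b$ occurs six times. We may assume that $G$ is
strictly increasing in $a$. Let $H_b$ be the homeomorphism of $\mathbb R$
that is the identity outside $(1,4)$, satisfies $H_b(2+a)=2+G(a,b)$ for
$a\in[0,1]$, and is affine on $[1,2]$ and on $[3,4]$. Put
\[
T_b^t(a)=H_b\bigl(H_b^{-1}(a)+t\bigr).
\]
This function is continuous in $(a,b,t)$. Moreover,
$T_b^t\circ T_b^{t'}=T_b^{t+t'}$, and $T_b^2(a)=2+G(a,b)$ for $a\in[0,1]$.

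Take a continuous partition of unity $\chi_0,\dots,\chi_M$ on $[0,1]$ with
$\chi_i$ supported in $\{|b-i/M|\le 2/(3M)\}$. Supports with indices of
the same parity are disjoint. For $j=0,1$ let $\lambda_j$ be twice the sum
of the $\chi_i$ with $i\equiv j\pmod 2$, and let $\psi_j$ be a continuous
function equal to $6i$ on the support of each such $\chi_i$. Let $\varphi$
be a homeomorphism of $\mathbb R$ with $\varphi(6i+a)=6i+H_{i/M}(a)$ for
$0\le a\le6$ and $0\le i\le M$. Define
\[
S_j(a,b)=\varphi\Bigl(\varphi^{-1}\bigl(a+\psi_j(b)\bigr)+\lambda_j(b)\Bigr)-\psi_j(b).
\]
If $\lambda_j(b)=0$, then $S_j(a,b)=a$, whatever the value of $\psi_j(b)$.
Otherwise, for $a\in[0,4]$, we have $S_j(a,b)=T_{i/M}^{\lambda_j(b)}(a)$
for an $i$ with $|b-i/M|<1/M$. Since $\lambda_0+\lambda_1=2$, the
expression $S_1(S_0(a,b),b)-2$ tends uniformly to $G(a,b)$ as
$M\to\infty$.
\end{proof}

The next lemma lets consecutive terms of a sum share their arguments.

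\begin{lemma}\label{lem:sum}
Let $Z_t=(Z_{t1},\dots,Z_{tr})$, $t\in[T]$, be maps from $[0,1]^n$ to
$[0,1]^r$ with $Z_{ti}\in\mathcal E_{s_i}$. Suppose that the sequence
$Z_{1i},\dots,Z_{Ti}$ consists of at most $R_i$ runs of equal functions.
Then, for all $F_t\in C([0,1]^r)$,
\[
\sum_{t=1}^TF_t(Z_t)\in\mathcal E_S,\qquad S=2(2r+1)\sum_{i=1}^rR_is_i .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:kart} in dimension $r$, the sum splits into $2r+1$ sums of
the form $\sum_t\Phi_t(h_t)$, where $h_t=\sum_i\psi_i(Z_{ti})$ and the
functions $\psi_i$ do not depend on $t$. For $\rho>0$ put
$\Theta_t(a)=a+\rho\Phi_t(a)$ and
\[
E_1=\Theta_1(h_1),\qquad E_t=\Theta_t\bigl(E_{t-1}+(h_t-h_{t-1})\bigr),
\]
where the terms that cancel in $h_t-h_{t-1}$ are omitted. By induction,
\[
E_t=h_t+\rho\sum_{t'\le t}\Phi_{t'}(h_{t'})+o(\rho)
\]
uniformly as $\rho\to0$. Hence $(E_T-h_T)/\rho\to\sum_t\Phi_t(h_t)$. In
this expression the function belonging to a run occurs twice: it is added
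when the run begins and subtracted when the run ends.
\end{proof}

\subsection*{Recovering a point from a few coordinates}

Let $\mu$ be a Borel probability measure on a cube, and let $h$ be a
continuous map from the cube to a Euclidean space. Put
\[
\inj_\mu(h)=\sup\{\mu(B):\ B\text{ is a Borel set on which }h\text{ is injective}\}.
\]
An optimal set is obtained by choosing a heaviest atom of each conditional
measure $\mu(\,\cdot\mid h=z)$ that has atoms. So $\inj_\mu(h)$ is the mean
mass of the heaviest atom, and consequently
\begin{equation}\label{eq:inj}
\inj_\mu(h,h')=\int\inj_{\mu(\cdot\mid h=z)}(h')\,d(h_*\mu)(z).
\end{equation}

We call $X\subset\mathbb R^N$ \emph{$\delta$-separated} if any two distinct
points of $X$ differ in at least $\delta N$ coordinates. For
$V\subset[N]$, let $\pi_V$ be the projection onto the coordinates in $V$.

\begin{theorem}\label{thm:recovery}
Let $\delta\in(0,1)$ and let $\gamma\ge2$ be an integer. For every
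sufficiently large power of two $d$, and $k=d^\gamma$, there are constants
$N_0,C_0$ with the following property. Let $N\ge N_0$ be a power of two,
let $R=dN/k$, and let $\eta\in(0,1)$. Then there are chains
$W_1,\dots,W_R$ of length $k$ in $N$ variables, and sets
$V_1,\dots,V_R\subset[N]$ with $|V_j|\le C_0\eta^{-2}$, such that
\[
\frac1R\sum_{j=1}^R\inj_\mu(\pi_{V_j})\ge1-\eta
\]
whenever $\mu$ is a Borel probability measure on a compact
$\delta$-separated set $X\subset[0,1]^N$ on which all the $W_i$ are
constant.
\end{theorem}

The chains read a variable $d$ times on average, while their number is
smaller than $N$ by the factor $d^{\gamma-1}$. This is the source of the
saving in Theorem~\ref{thm:main}.

Separation will be provided by sparse linear equations. By Gallager's
theorem~\cite[Chapter~2]{Gallager}, for every integer $Q\ge2$ there is
$\delta\in(0,1)$ such that the following holds for all large multiples $N$
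of $4Q$. There is a $0$--$1$ matrix with $N/Q$ rows, $N$ columns and $4Q$
ones in each row, in which every set of fewer than $\delta N$ columns is
linearly independent modulo $2$, and hence over $\mathbb R$. Dividing by
$4Q$, we obtain a linear map $L:[0,1]^N\to[0,1]^{N/Q}$ with
$\delta$-separated fibers.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Tietze's theorem, rescaling and the addition of dummy variables, we may
assume that $K=[0,1]^n$ and that $n$ is a power of two. Choose a power of
two $Q$ with $Q^\varepsilon\ge16$, and take the corresponding $\delta$.
Choose $\gamma$ with $(\gamma-1)\varepsilon\ge2$, and then $d\ge28$, $k$,
$N_0$, $C_0$ as in Theorem~\ref{thm:recovery}. Thus
$(k/d)^\varepsilon\ge28d$. Enlarge $N_0$ so that $N_0\ge\max(4Q,k)$ and $L$
exists for all powers of two $N\ge N_0$. Put $\eta=1/(6n^\varepsilon)$.
Below, $C$ denotes constants depending only on $\varepsilon$.

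We build a finite binary tree. A node of type $(N,s)$ is a map
$y:[0,1]^n\to[0,1]^N$ whose coordinates belong to $\mathcal E_s$. The root
is the identity, of type $(n,1)$. A node with $N<N_0$ is a leaf. Any other
node $y$ has the two children $L\circ y$ and $W\circ y$, where
$W=(W_1,\dots,W_R)$. By Lemma~\ref{lem:chain}, they have types
\[
(N/Q,\,4Qs)\qquad\text{and}\qquad(dN/k,\,7ks).
\]
In passing to a child, $sN^{1+\varepsilon}$ decreases by a factor of at
least $4$, while $sN$ does not decrease. Summing over all nodes, we get
\begin{equation}\label{eq:cost}
\sum sN\le\sum sN^{1+\varepsilon}\le2n^{1+\varepsilon},
\end{equation}
and there are at most $2n^\varepsilon$ nodes.

For $t\in[n]$, let the map $Z_t$ list all coordinates of all leaves and,
for each other node $y$, the coordinates of $\pi_{V_j}\circ y$ with
$j=\lceil tR/n\rceil$. Here $R$ and $V_j$ are those belonging to $y$.
Since $R$ divides $n$, the index $j$ is uniformly distributed when $t$ is.
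By repeating entries, we arrange that each node occupies the same places
in all the $Z_t$. A node needs at most $Cn^{2\varepsilon}$ places, so the
total number of places is $r\le Cn^{3\varepsilon}$. In a place belonging
to a node of type $(N,s)$ there are at most $N$ runs. By
Lemma~\ref{lem:sum} and \eqref{eq:cost}, the linear space
\[
\mathcal V=\Bigl\{\sum_{t=1}^nF_t(Z_t):\ F_t\in C([0,1]^r)\Bigr\}
\]
is contained in $\mathcal E_S$ with $S\le Cn^{1+6\varepsilon}$. As
$\varepsilon$ is arbitrary, it remains to show that $\mathcal V$ is dense.

Suppose that it is not. Then some signed measure $\sigma$ of norm $1$
annihilates $\mathcal V$, so that $(Z_t)_*\sigma=0$ for all $t$. Let
$\mu=|\sigma|$, and let $y$ be a node that is not a leaf.
Theorem~\ref{thm:recovery} applies to every fiber of $(L,W)$. By
\eqref{eq:inj}, there are Borel sets $B_{y,j}$ on which $(L,W,\pi_{V_j})$
is injective and such that the average of $\mu(y^{-1}(B_{y,j}))$ over $j$
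is at least $1-\eta$.

Let $B_t$ be the intersection of the sets
$y^{-1}(B_{y,\lceil tR/n\rceil})$ over all such nodes. The average of
$\mu(B_t)$ is at least $1-2n^\varepsilon\eta=2/3$, so $\mu(B_t)\ge2/3$ for
some $t$. Two points of $B_t$ with the same image under $Z_t$ have the
same image under every leaf and then, by induction towards the root, under
every node. Hence $Z_t$ is injective on $B_t$, and
\[
\|(Z_t)_*\sigma\|\ge\mu(B_t)-\bigl(1-\mu(B_t)\bigr)\ge\tfrac13 .
\]
This is a contradiction.
\end{proof}

\subsection*{Two fixed functions}

We now return to the setting of~\cite{Ismailov}. Following Maiorov and
Pinkus~\cite{MP}, we store a dense sequence of functions in the graph of a
single one.

\begin{corollary}\label{cor:two}
Let $g_2(t)=1-t/2$. There is a function $g_1\in C^\infty(\mathbb R)$ such
that, for every $\varepsilon>0$, every $n$ and every compact set
$K\subset\mathbb R^n$, the expressions with at most
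$13C_\varepsilon n^{1+\varepsilon}$ additions and with no univariate
functions other than $g_1$ and $g_2$ are dense in $C(K)$. For $K=[0,1]^n$
the function $g_2$ is not needed.
\end{corollary}

\begin{proof}
Let $p_1,p_2,\dots$ list the polynomials with rational coefficients, each
infinitely often, and put $b_j=2\cdot10^j$. Choose a smooth $g_1$ such that
$g_1=2$ on $[0,1]$, $g_1(b_j)=b_{j+1}$ for $j\ge0$, and
\[
g_1(t+2b_j)=p_j(t),\qquad |t|\le j,\quad j\ge1 .
\]
As observed in~\cite{Ismailov},
$g_2(x_1)+g_2(g_2(x_1))+g_2(g_2(x_1))=2$. On the unit cube we also have
$g_1(x_1)=2$. So every constant $b_j$ is obtained with at most two
additions.

After consecutive compositions are merged, an expression of size $s$
contains fewer than $2s$ univariate functions. We approximate them by
polynomials $p_j$, with $j$ so large that the arguments lie in $[-j,j]$.
Replacing each $p_j(E)$ by $g_1(E+b_j+b_j)$ costs at most six further
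additions.
\end{proof}

\section{Proof of the recovery theorem}\label{sec:recovery}

We shall choose gates for which, on a level set of the chains, single
variables encode long stretches of the inputs of a chain. A variable may
also carry a false description, and this cannot be detected from its
value. The main step, Lemma~\ref{lem:links}, shows that many distant
stretches nevertheless predict each other with a probability independent
of $N$.

Throughout, $\delta$ and $\gamma$ are fixed, $d$ is large in terms of
them, and $N$ is large in terms of $d$. Put
\[
\alpha=\frac1{600\log_2k},\qquad\kappa=\alpha^3,\qquad\theta=k^{-8}.
\]
Any fixed power of $\alpha$ is eventually larger than any fixed negative
power of $d$.

\subsection*{The order of the variables}

The chains read the variables according to a word $\omega:[dN]\to[N]$. Its
positions are divided into $R$ consecutive \emph{rows} of length $k$, one
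for each chain. Call a power of two $\ell$ \emph{admissible} if
$d/32\le\ell\le k/4$. For such an $\ell$ the positions are also divided
into
\[
m=dN/\ell
\]
consecutive \emph{blocks} of length $\ell$. We say that a block $e$
contains the variable $u\in[N]$ if $u\in\omega(e)$, and we put
$y_e=(y_{\omega(p)})_{p\in e}$. Note that
\begin{equation}\label{eq:m}
N/k\le m/d,\qquad m\le32N,\qquad m/\sqrt d<\delta N/4 .
\end{equation}
A variable is \emph{exceptional} for a set $F$ of blocks if it occurs more
than $2d$ times in $\omega$ or lies in fewer than $d|F|/(2m)$ blocks of
$F$.

\begin{lemma}\label{lem:word}
There is a word $\omega$ with the following properties for every
admissible $\ell$.
\begin{enumerate}
\item[(a)] If $|F|\ge d^{-0.1}m$, then at most $m/\sqrt d$ variables are
exceptional for $F$.
\item[(b)] If $|F|\le k^{-5}m$, then the blocks of $F$ together contain at
least $(\ell-2)|F|$ variables.
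\item[(c)] Let $X$ be $\delta$-separated, and let a list
$\mathcal L_e\subset\mathbb R^\ell$ of at most $k^{50}$ vectors be given
for each block $e$. Then at most $C_1$ points $y\in X$ satisfy
$y_e\in\mathcal L_e$ for $2d^{-0.1}m$ or more blocks. Here $C_1$ depends
only on $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the letters independently and uniformly. There are at most
$\log_2k$ admissible $\ell$, and each failure probability below is
$o(1/\log k)$.

(a) The expected number of variables occurring more than $2d$ times is at
most $e^{-d/3}N$. The expected number occurring twice in one row is at
most $dk$. By Markov's inequality we may assume that both numbers are at
most $m/(4\sqrt d)$.

Put $t=\lceil m/(2\sqrt d)\rceil$. For a fixed $F$ and a fixed set of $t$
variables, the number of their occurrences in $F$ is binomial with mean
$td|F|/m\ge td^{0.9}$. It is below half its mean with probability at most
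$\exp(-td^{0.9}/8)$. The number of choices is at most
$2^m\binom Nt\le(2^{2\sqrt d}ek)^t$. The union bound gives (a).

(b) If (b) fails for a set of $a$ blocks, then at least $2a$ of its
$\ell a$ letters repeat an earlier one. The probability that this happens
for some such set is at most
\[
\binom ma\binom{\ell a}{2a}\Bigl(\frac{\ell a}N\Bigr)^{2a}
\le\Bigl(\frac{6\ell^2d^2a}m\Bigr)^a\le\Bigl(\frac6k\Bigr)^a .
\]
It remains to sum over $a\ge1$.

(c) Let $M=k^{51}$, and let $\Lambda$ be an alphabet of $k^{52}$ symbols.
Call a sequence $z^1,\dots,z^M\in\Lambda^N$ \emph{free} if each $z^i$
differs in at least $\delta N/4$ coordinates from every vector of the form
\begin{equation}\label{eq:free}
\bigl(\varphi(z^1_u,\dots,z^{i-1}_u)\bigr)_{u\in[N]},
\qquad\varphi:\Lambda^{i-1}\to\Lambda .
\end{equation}
Call $(i,e)$ a \emph{repetition} if $z^i_e=z^{i'}_e$ for some $i'<i$. We
first show that, with high probability, every free sequence has fewer than
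$d^{-0.1}mM$ repetitions.

We may assume that for every $U\subset[N]$ with $|U|\ge\delta N/8$, fewer
than $d^{-0.1}m/2$ blocks have fewer than $\delta\ell/16$ letters in $U$.
Indeed, by Chernoff's bound this fails with probability at most
$2^{N+m}\exp(-\delta d^{0.9}N/128)$.

Fix a free sequence and an index $i$. Divide the variables into classes
according to $(z^1_u,\dots,z^{i-1}_u)$. Let $U_i$ be the union of the
classes in which no symbol of $z^i$ has relative frequency above
$1-\delta/8$. Taking for $\varphi$ the most frequent symbol, we see that
$|U_i|\ge\delta N/8$. Call $(i,e)$ \emph{typical} if $e$ has at least
$\delta\ell/16$ letters in $U_i$.

Condition on all the symbols $z^{i'}_{\omega(p)}$ with $i'<i$. They
determine which pairs $(i,e)$ are typical, and the symbols
$z^i_{\omega(p)}$ remain independent. So the typical pairs $(i,e)$ are
repetitions independently, each with probability at most
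\[
M(1-\delta/8)^{\delta\ell/16}\le\exp(-\delta^2\ell/256).
\]
Hence the probability that some free sequence has $d^{-0.1}mM/2$ or more
typical repetitions is at most
$k^{52NM}2^{mM}\exp(-\delta^2d^{0.9}NM/512)$. This proves the assertion
about repetitions.

Now let $X$ and the lists be given. If a variable occurs at most $2d$
times, the lists offer at most $2dk^{50}$ values for it. Encode these by
distinct symbols. Encode its other values, and all values of the remaining
variables, by a further symbol $*$. By (a) and \eqref{eq:m}, the code of a
point counted in (c) contains fewer than $\delta N/4$ symbols $*$. So the
codes of two such points differ in more than $\delta N/2$ coordinates, and
a vector \eqref{eq:free} is at distance less than $\delta N/4$ from at
most one of them.

If there were more than $C_1=|\Lambda|^{|\Lambda|^M}$ such points, we
could therefore select a free sequence from their codes, one term at a
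time. It would have at least
$2d^{-0.1}mM-k^{50}m\ge d^{-0.1}mM$ repetitions, a contradiction.
\end{proof}

\subsection*{The gates}

\begin{lemma}\label{lem:gates}
There are gates $G_p$, $p\in[dN]$, and Borel maps
$\Gamma_s:[0,1]\to[dN]\times[0,1]^3$, $s=1,2,\dots$, with the following
property. For every $s$, every point $c$ of the graph of $G_p$ has a
coordinate $t$ such that $\Gamma_s(t)=(p,c')$ with $|c-c'|<1/s$.
\end{lemma}

\begin{proof}
Tuples of gates form a complete metric space in the uniform norm. Let
$\mathcal U_s$ be the set of tuples for which there are finitely many
disjoint open intervals, each labeled by a pair $(p,c')$, such that every
point $c$ of the graph of every $G_p$ has a coordinate in an interval
labeled $(p,c')$ with $|c-c'|<1/s$. The labels define $\Gamma_s$, which we
extend by a constant. By compactness, $\mathcal U_s$ is open. By Baire's
theorem it suffices to show that it is dense.

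We may start from gates $G$ with $0<G<1$ for which $G(a,b)-\rho a$ is
nondecreasing in $a$ for some $\rho>0$. Take a finite $h$-net of points
$(a_i,b_i)$ in $[0,1]^2$, and numbers
\[
a_i^-\in(a_i-3h,a_i-2h),\quad b_i^-\in(b_i-3h,b_i-2h),\quad
b_i^+\in(b_i+2h,b_i+3h)
\]
and $c_i\in(0,1)$ with $|c_i-G(a_i,b_i)|<h$. We choose all these numbers,
for all $i$ and all the gates, to be distinct. For $0<\zeta<h$ put
\[
G'(a,b)=\max_i\min\Bigl\{c_i,\ \frac{a-a_i^-}\zeta,\
\frac{b-b_i^-}\zeta,\ \frac{b_i^+-b}\zeta\Bigr\}.
\]
Below, $o(1)$ refers to $h\to0$ and is uniform in $a,b,\zeta$. A net point
near $(a,b)$ shows that $G'(a,b)\ge G(a,b)-o(1)>0$, so $G'$ is a gate. If
the maximum is attained at $i$, then $a>a_i-3h$, $|b-b_i|<3h$, and
\[
G(a,b)-o(1)\le G'(a,b)\le c_i=G(a_i,b)+o(1).
\]
This forces $a\le a_i+o(1)$. Thus $G'=G+o(1)$, and the point
$(a,b,G'(a,b))$ is within $o(1)$ of $(a_i,b_i,c_i)$. Since the minimum is
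attained and lies in $(0,1)$, some coordinate of this point is within
$\zeta$ of one of $c_i,a_i^-,b_i^-,b_i^+$. Label the intervals of radius
$2\zeta$ about these four numbers by the position of the gate and the
point $(a_i,b_i,c_i)$. For small $\zeta$ all the intervals are disjoint.
\end{proof}

We fix the word and the gates. They define the chains $W_1,\dots,W_R$, as
in \eqref{eq:chain}. From now on $X$ is a set as in
Theorem~\ref{thm:recovery}.

\subsection*{Variables that name blocks}

A \emph{dictionary} consists of an admissible $\ell$ and Borel maps
$\sigma_u$, $u\in[N]$, which assign to each $t\in[0,1]$ a block and a
vector in $[0,1]^\ell$. The variable $u$ \emph{names} the block $e$ at the
point $y$ if $\sigma_u(y_u)=(e,y_e)$. It need not lie in $e$. At a given
point, a variable names at most one block.

\begin{lemma}\label{lem:naming}
For every Borel probability measure $\mu$ on $X$ there is a dictionary
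such that, with probability at least $\alpha$, at least $\alpha m$ blocks
are named.
\end{lemma}

\begin{proof}
For $y\in X$ let $c_p=(v_{p-1},y_{\omega(p)},v_p)$ be the point of the
graph of $G_p$ that occurs in \eqref{eq:chain}. Let $\lambda$ be the sum
of the distributions of all coordinates of all the $c_p$. Along a
subsequence, the images of $\lambda$ under $t\mapsto(t,\Gamma_s(t))$
converge weakly to a measure $\lambda(dt)\nu_t$, where the $\nu_t$ are
probability measures on $[dN]\times[0,1]^3$.

Let $\varphi\ge0$ be continuous on this space. Then
$\varphi(\Gamma_s(t))\to\int\varphi\,d\nu_t$ weak$^*$ in
$L^\infty(\lambda)$. The same holds in $L^\infty(\mu)$ when a coordinate
of $c_p$ is substituted for $t$. By Lemma~\ref{lem:gates}, the sum of
$\varphi(\Gamma_s(t))$ over the three coordinates of $c_p$ is at least
$\varphi(p,c_p)-o(1)$. Passing to the limit for a countable dense set of
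$\varphi$, we obtain, for almost every $y$ and all $p$,
\begin{equation}\label{eq:three}
f_p+g_p+b_p\ge1,
\end{equation}
where $f_p$, $g_p$, $b_p$ are the masses of the point $(p,c_p)$ under
$\nu_{v_{p-1}}$, $\nu_{y_{\omega(p)}}$, $\nu_{v_p}$, respectively.

From a number $t$ we attempt to reconstruct a row at random. Draw a
starting position and a triple from $\nu_t$. Then move to the right: if
the triple at $p$ has last coordinate $v$, draw the next triple from
$\nu_v$ conditioned on the position being $p+1$. Move to the left from the
starting position in the same way, using first coordinates. When the
condition has probability zero, use a fixed triple. Since $\nu_{v_p}$
gives the position $p+1$ mass at most $1-b_p$, a correct triple at $p$ is
followed by a correct one at $p+1$ with probability at least
$f_{p+1}/(1-b_p)$, where $0/0=0$.

We make one attempt from each $y_u$. For each row we make two more, from
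its initial value $0$ and from its final value, which is constant on $X$.
An attempt \emph{covers} $p$ if it starts in the row of $p$ and all its
triples from the starting position to $p$ are correct.

Fix $y$ and a row. Let $r_p$ be the expected number of attempts that cover
$p$ and either are made from the initial value and start at the first
position, or are made from some $y_{\omega(p')}$ and start at $p'<p$. At
the first position $r_p=f_p$. By induction and \eqref{eq:three},
\[
r_{p+1}\ge(r_p+g_p)\frac{f_{p+1}}{1-b_p}\ge f_{p+1}.
\]
In the same way, the attempts arriving from the right contribute at least
$b_p$. The attempt from $y_{\omega(p)}$ starts at $p$ and covers it with
probability $g_p$. So the expected number of attempts covering $p$ is at
least $1$.

Assign to the variable $u$ its own attempt and the two attempts of row
number $u$, if there is such a row; recall that $R\le N$. Let each
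variable choose one of its attempts uniformly and carry it out,
independently of the other variables. The outcome depends only on $y_u$
and on the random choices. Each position is covered with probability at
least $1-e^{-1/3}>1/4$. By Fubini's theorem we can fix the random choices
so that the outcomes are Borel functions of the $y_u$ and the $\mu$-mean
number of covered positions is at least $dN/4$.

The positions covered by one variable form an interval. Intervals shorter
than $d/8$ cover at most $dN/8$ positions in all. Every other interval has
length in $[4\ell,8\ell)$ for an admissible $\ell$, and so it contains the
block immediately to the left or to the right of its starting block. For
some $\ell$ and some side, the corresponding intervals cover at least
$dN/(16\log_2k)$ positions on average.

Let $\sigma_u$ return the neighboring block on that side, together with
the middle coordinates of the triples reconstructed there (or a fixed
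pair, if the row has no such block). The intervals under consideration
that give the same block together cover at most $17\ell$ positions. So the
mean number of named blocks is at least $m/(272\log_2k)\ge2\alpha m$. This
number never exceeds $m$, and the lemma follows.
\end{proof}

\subsection*{Blocks that predict each other}

Let $Y$ be a random point of $X$ with distribution $\mu$, and fix Borel
versions of its conditional distributions. Put
\[
P_{e,e'}(y)=\mu(Y_{e'}=y_{e'}\mid Y_e=y_e).
\]
The blocks $e,e'$ are \emph{linked} at $y$ if $P_{e,e'}(y)\ge\theta$ and
$P_{e',e}(y)\ge\theta$. The \emph{degree} of $e$ at $y$ is the number of
blocks linked to it.

\begin{lemma}\label{lem:links}
Suppose that, for some dictionary, at least $\alpha m$ blocks are named at
$\mu$-almost every point. Then, with probability at least $1/2$, at least
$\alpha m/2$ blocks have degree at least $\theta m$.
\end{lemma}

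\begin{proof}
Assume the contrary. For a Borel map $h$ put
$a_h(y)=\mu(Y=y\mid h(Y)=h(y))$. We write $a_u$ and $a_e$ when $h(y)=y_u$
and $h(y)=y_e$. We use three standard properties of conditional measures,
each valid almost everywhere.
\begin{enumerate}
\item[(i)] If $h$ is injective on a Borel set, then $a_h>0$ on that set.
\item[(ii)] If $h'$ is a function of $h$, then
$a_{h'}(y)=\mu\bigl(h(Y)=h(y)\mid h'(Y)=h'(y)\bigr)\,a_h(y)$.
\item[(iii)] If $\mu$ is conditioned on an event $B$, then $a_h$ is
divided on $B$ by $\mu(B\mid h)$.
\end{enumerate}
By (ii),
\begin{equation}\label{eq:atoms}
a_u=\mu(Y_e=y_e\mid Y_u=y_u)\,a_e\ \text{ if $e$ contains $u$},
\qquad a_eP_{e',e}=a_{e'}P_{e,e'} .
\end{equation}
Let $q_u(t)$ be the conditional probability, given $Y_u=t$, that $u$ names
a block. On the event that $u$ names $e$, the vector $y_e$ is a function
of $y_u$. Conditioning on this event and using (ii) and (iii), we get
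\begin{equation}\label{eq:named}
a_u(y)\ge q_u(y_u)\,a_e(y)\quad\text{if $u$ names $e$ at $y$.}
\end{equation}
We discard the null sets on which these relations fail. All choices below
are made from finite sets, and we make them measurably.

\medskip\noindent\emph{Step 1. Selection of comparable blocks.}
The mean number of variables $u$ that name a block and have $q_u(y_u)<1/k$
is at most $N/k\le m/d$. Hence, with probability at least $0.45$, there is
a set $F_0$ of at least $\alpha m/3$ blocks of degree less than
$\theta m$, such that each $e\in F_0$ is named by a variable $u=\tau(e)$
with $q_u(y_u)\ge1/k$. The map $\tau$ depends on $y$ and is injective.

Draw an arc $e\to e'$ in $F_0$ if $e$ contains $\tau(e')$. Put
$s=\lceil d^{-0.1}m\rceil$. By Lemma~\ref{lem:word}(a), there is an arc
from any set of $s$ blocks of $F_0$ to any other such set. List the blocks
by strongly connected components, so that arcs between different
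components go forward. An arc from the last $s$ blocks to the first $s$
shows that some component $F_1$ has at least $|F_0|-2s$ blocks.

Among the points with given $F_1$ and $\tau$, the vector $y_e$ for any one
$e\in F_1$ determines $y_{e'}$ for all $e'\in F_1$, by following arcs. By
Lemma~\ref{lem:word}(a), \eqref{eq:m} and separation, it determines $y$.
Thus $y\mapsto y_e$ has finite fibers on the event $\{e\in F_1\}$, and
$a_e>0$ there by (i).

By \eqref{eq:atoms} and \eqref{eq:named}, an arc $e\to e'$ implies
$a_e\ge a_{e'}/k$. There is an arc from the $s$ blocks of $F_1$ with the
smallest $a_e$ to the $s$ blocks with the largest. So on the remaining
blocks, of which there are at least $\alpha m/4$, the values $a_e$ lie
within a factor $k$ of each other. We can therefore choose a set
$F=F(y)\subset F_1$ with $|F|\ge\alpha^2m$ and
\begin{equation}\label{eq:comparable}
0<a_e(y)\le2a_{e'}(y)\qquad\text{for all }e,e'\in F(y).
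\end{equation}
At all other points put $F(y)=\varnothing$.

We prune these sets by alternating two operations infinitely often. First,
if $\mu(e\in F(Y)\mid Y_e=b)<\kappa$, delete $e$ from all $F(y)$ with
$y_e=b$. Second, if $|F(y)|<\alpha^2m/2$, replace $F(y)$ by $\varnothing$.
Each pair $(e,b)$ causes deletions at most once, so the first operation
deletes at most $\kappa m$ blocks on average over all rounds. The
probability that a nonempty set is ever emptied is therefore at most
$2\alpha$. In the limit, $F\ne\varnothing$ with probability at least
$1/3$, every nonempty $F$ has at least $\alpha^2m/2$ blocks, and
\begin{equation}\label{eq:pruned}
\mu(e\in F(Y)\mid Y_e=y_e)\ge\kappa\qquad\text{for }e\in F(y).
\end{equation}

Call $(u,e,e')$ a \emph{junction} if $u$ occurs at most $2d$ times in
$\omega$ and $e\ne e'$ are blocks containing $u$. Let $Y'$ be a
conditionally independent copy of $Y$ given $Y_e$, and consider the
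probability that
\[
Y_{e'}=Y'_{e'}\quad\text{and}\quad e,e'\in F(Y)\cap F(Y').
\]
Let $\Sigma$ be the sum of these probabilities over all junctions. We
estimate $\Sigma$ in two ways.

\medskip\noindent\emph{Step 2. An upper bound.}
Put $A(y,y')=\{e\in F(y)\cap F(y'):y_e=y'_e\}$. Since the fibers in Step~1
are finite,
\[
\Sigma=\int\sum_{y'}\ \sum_{\substack{\text{junctions }(u,e,e')\\
e,e'\in A(y,y')}}a_e(y')\,d\mu(y).
\]
Fix $y$. If $A=A(y,y')$ has at most $k^{-5}m$ blocks, then it contains at
most $4d|A|$ junctions by Lemma~\ref{lem:word}(b). By
\eqref{eq:comparable} the inner sum is then at most
$8d\sum_{e\in A}a_e(y')$. For each $e$, the numbers $a_e(y')$ with
$y'_e=y_e$ have sum at most $1$. So these $y'$ contribute at most $8dm$.

There are at most $2d\ell$ junctions with a given first block $e$. By
Markov's inequality, the points $y'$ with $|A(y,y')|>k^{-5}m$ contribute
at most
\[
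\frac{2d\ell k^5}m\sum_{e,e'\in F(y)}P_{e,e'}(y).
\]
If $e,e'\in F(y)$ and $P_{e,e'}(y)\ge2\theta$, then $e,e'$ are linked, by
\eqref{eq:atoms} and \eqref{eq:comparable}. Blocks of $F(y)$ have degree
less than $\theta m$, so the last sum is at most $3\theta m^2$. Since
$6d\ell k^5\theta\le1$, we obtain
\begin{equation}\label{eq:upper}
\Sigma\le9dm .
\end{equation}

\medskip\noindent\emph{Step 3. A lower bound.}
Fix $u$ and a value $t$. Let $P=\mu(\,\cdot\mid Y_u=t)$, $q=q_u(t)$, and
\[
g=P(u\in\tau(F)),\qquad
\beta=P(F\ne\varnothing\text{ and $u$ is exceptional for }F).
\]
When $t=Y_u$ is random, Step~1 and Lemma~\ref{lem:word}(a) give
\begin{equation}\label{eq:mass}
\sum_u\Ex(g-2\beta)\ge\frac{\alpha^2m}6-\frac{2m}{\sqrt d}\ge\kappa m .
\end{equation}
Suppose that $g>2\beta$. Then $u$ occurs at most $2d$ times, $q\ge g$ and
$q\ge1/k$.

For $j\ge1$ let $\mathcal H_j$ be the set of pairs $(e,b)$ such that $e$
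contains $u$,
\[
P(Y_e=b)\ge2^{-j}q\qquad\text{and}\qquad P(e\in F\mid Y_e=b)\ge\kappa .
\]
Put $w_j=\sum_{(e,b)\in\mathcal H_j}P(Y_e=b)\le2d$. Let $n_j(y)\le2d$ be
the number of $e\in F(y)$ with $(e,y_e)\in\mathcal H_j$. Then
$\Ex_Pn_j\ge\kappa w_j$.

For the blocks $e\in F(y)$ containing $u$, we have
$P(Y_e=y_e)=a_u(y)/a_e(y)$. By \eqref{eq:comparable}, these probabilities
are within a factor $2$ of each other. If $u\in\tau(F(y))$, they are at
least $q/2$, by \eqref{eq:named}. If $F(y)\ne\varnothing$ and $u$ is not
exceptional, there are at least $\kappa d$ such blocks. In view of
\eqref{eq:pruned}, this has two consequences.

First, $P(n_j\ge1)\ge P(n_1\ge1)\ge g-\beta>\beta$. In particular,
$w_1\ge q/2\ge1/(2k)$. Second, if $n_j(y)\ge1$ and $u$ is not exceptional,
then $n_{j+1}(y)\ge\kappa d$. The event in this hypothesis has probability
at least $\frac12P(n_j\ge1)\ge\kappa w_j/(4d)$. Therefore
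\begin{equation}\label{eq:pairs}
\Ex_P\,n_{j+1}(n_{j+1}-1)\ge\kappa^3d\,w_j/8 .
\end{equation}

The left side of \eqref{eq:pairs} is the sum of the numbers
\[
z(e,b,e',b')=P(Y_e=b,\ Y_{e'}=b',\ e,e'\in F)
\]
over all $(e,b),(e',b')\in\mathcal H_{j+1}$ with $e\ne e'$. Let
$\Sigma(u,t)$ be the contribution to $\Sigma$ of the junctions at $u$,
conditional on $Y_u=t$. It is at least the sum of
$z(e,b,e',b')^2/P(Y_e=b)$ over the same pairs. Since
$|\mathcal H_{j+1}|\le2^{j+1}w_{j+1}/q$, the Cauchy--Schwarz inequality
gives
\[
\Sigma(u,t)\ge\frac{(\kappa^3d\,w_j/8)^2}{w_{j+1}|\mathcal H_{j+1}|}
\ge2^{-j-7}\kappa^6d^2q\Bigl(\frac{w_j}{w_{j+1}}\Bigr)^2 .
\]
All the $w_j$ lie between $1/(2d^\gamma)$ and $2d$, so
$w_{j+1}\le d^{1/4}w_j$ for some $j\le4\gamma+8$. Using this $j$, the
inequality $q\ge g$ and \eqref{eq:mass}, we conclude that
\[
\Sigma\ge2^{-4\gamma-15}\kappa^7d^{3/2}m .
\]
For large $d$ this contradicts \eqref{eq:upper}.
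\end{proof}

\subsection*{End of the proof}

By the theorem of Marcus, Spielman and Srivastava~\cite{MSS}, for every
$D\ge3$ and every even $R$ there is a $D$-regular bipartite multigraph
with $R$ vertices on each side whose biadjacency matrix has second
singular value at most $2\sqrt{D-1}$. Identify both sides with the rows.
Let $V_j$ be the set of variables occurring in the $D$ rows adjacent to
$j$, so that $|V_j|\le Dk$. The number $D$ will be chosen at the end.

For a set $U$ of blocks, let $\phi_j(U)$ be the proportion of the blocks
in these $D$ rows, counted with multiplicity, that belong to $U$. The
bound on the singular value gives
\begin{equation}\label{eq:mixing}
\frac1R\sum_{j=1}^R\Bigl(\phi_j(U)-\frac{|U|}m\Bigr)^2
\le\frac4D\cdot\frac{|U|}m .
\end{equation}

\begin{lemma}\label{lem:candidates}
There is a constant $C_2$, depending only on $k$, such that the following
holds. For every Borel probability measure $\mu$ on $X$ there are a Borel
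set $\Omega$ with $\mu(\Omega)\ge\alpha/4$ and sets
$\mathcal C_j(y)\subset X$ that depend only on $j$ and $\pi_{V_j}(y)$, the
relation $y'\in\mathcal C_j(y)$ being Borel. For every $y\in X$, all but
at most $C_2R/D$ indices $j$ have both of the following properties:
\begin{enumerate}
\item[(1)] no point of $\mathcal C_j(y)$ other than $y$ agrees with $y$ on
$V_j$;
\item[(2)] if $y\in\Omega$, then $y\in\mathcal C_j(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the dictionary of Lemma~\ref{lem:naming}, and condition $\mu$ on the
event that at least $\alpha m$ blocks are named. We work with this new
measure, to which Lemma~\ref{lem:links} applies. It suffices to find
$\Omega$ of new measure at least $1/4$.

Call a block \emph{popular} at $y$ if its degree is at least $\theta^2m$.
At most $2\theta m$ blocks are linked to $\theta m/2$ or more unpopular
blocks. Every other block of degree at least $\theta m$ is linked to at
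least $\theta m/2$ popular ones. Choose $\theta^{-2}$ blocks independently
and uniformly, and call them \emph{seeds}. A block with $\theta m/2$
popular neighbors is linked to no popular seed with probability at most
$(1-\theta/2)^{\theta^{-2}}\le\theta$. By Lemma~\ref{lem:links} and
Markov's inequality, we can fix the seeds so that, on a set $\Omega$ of
measure at least $1/4$, at least $\alpha m/4$ blocks are linked to popular
seeds.

Say that $(e,b)$ \emph{suggests} $(e',b')$ if
$\mu(Y_{e'}=b'\mid Y_e=b)\ge\theta$. For given $e,b,e'$ there are at most
$1/\theta$ such $b'$. A \emph{guess} is a pair $\xi=(e',b')$ in which $e'$
is a seed. For a set $\mathcal G$ of guesses, let $\mathcal C(\mathcal G)$
consist of the points $y'\in X$ such that, for at least $\alpha m/4$
blocks $e$, the pair $(e,y'_e)$ is suggested by a member of $\mathcal G$.

For $y\in X$ let $U_\xi$ be the set of blocks $e$ such that $(e,y_e)$
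suggests $\xi$. Then
\begin{equation}\label{eq:guesses}
\sum_\xi|U_\xi|\le\theta^{-3}m .
\end{equation}
Define
\[
\mathcal G_j=\{\xi:\phi_j(U_\xi)\ge2\theta^2/3\},\qquad
\mathcal G^*=\{\xi:|U_\xi|\ge\theta^2m/3\},
\]
and put $\mathcal C_j(y)=\mathcal C(\mathcal G_j)$. This set depends only
on $j$ and $\pi_{V_j}(y)$.

By \eqref{eq:mixing} and \eqref{eq:guesses}, all but at most
$36\theta^{-7}R/D$ indices $j$ satisfy
$\bigl|\phi_j(U_\xi)-|U_\xi|/m\bigr|\le\theta^2/3$ for every $\xi$. For
these $j$ we have $\mathcal G_j\subset\mathcal G^*$, and $\mathcal G_j$
contains $(e',y_{e'})$ for every popular seed $e'$. The latter gives (2).

By \eqref{eq:guesses}, $|\mathcal G^*|\le3\theta^{-5}$. So the members of
$\mathcal G^*$ suggest at most $3\theta^{-6}\le k^{50}$ vectors for each
block, and $|\mathcal C(\mathcal G^*)|\le C_1$ by
Lemma~\ref{lem:word}(c). A point $y'\ne y$ of $X$ agrees with $y$ on fewer
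than $m/2$ blocks, by Lemma~\ref{lem:word}(a) and separation. By
\eqref{eq:mixing}, it agrees with $y$ on $V_j$ for at most $16R/D$
indices. This gives (1), with $C_2=36\theta^{-7}+16C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Put $T=\lceil8/(\alpha\eta)\rceil$ and $D=\lceil2C_2T/\eta\rceil$. Then
$|V_j|\le Dk\le C_0\eta^{-2}$ with $C_0$ depending only on $k$, and the
sets $V_j$ do not depend on $X$ or $\mu$.

Apply Lemma~\ref{lem:candidates} to $\mu$, then to $\mu$ conditioned on
the complement of the set $\Omega$ just found, and so on. Stop after $T$
rounds, or earlier if no mass remains. The union $\Omega^*$ of these sets
has measure at least $1-(1-\alpha/4)^T\ge1-\eta/2$. Let
$\mathcal C_j^*(y)$ be the union of the sets $\mathcal C_j(y)$ from all
rounds.

Let $B_j$ be the set of $y$ such that $y\in\mathcal C_j^*(y)$ and no other
point of $\mathcal C^*_j(y)$ agrees with $y$ on $V_j$. This set is
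coanalytic, hence $\mu$-measurable. The projection $\pi_{V_j}$ is
injective on it, because $\mathcal C_j^*(y)$ depends only on
$\pi_{V_j}(y)$. Every point of $\Omega^*$ belongs to all but at most
$TC_2R/D\le\eta R/2$ of the sets $B_j$. Therefore the average of
$\mu(B_j)$ is at least $1-\eta$.
\end{proof}

\section{Some remarks}\label{sec:remarks}

\begin{remark}
No formula with fixed inner expressions and a final linear superposition
can be subquadratic, however deep its inner expressions are. Suppose that
$z_1,\dots,z_M$ are fixed expressions and that the sums
$\sum_j\Phi_j(z_j)$ are dense in $C([0,1]^n)$. Then their total size is at
least $n(n-1)/2$.

Indeed, suppose that $x_1$ occurs in only $t<(n-1)/2$ of them. Their
values at $(0,x')$ and $(1,x')$ define a continuous map from $[0,1]^{n-1}$
to $\mathbb R^{2t}$, which must take the same value at two points
$x'\ne x''$. The nonzero functional
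\[
f\mapsto f(0,x')-f(1,x')-f(0,x'')+f(1,x'')
\]
then annihilates every $\Phi_j(z_j)$, a contradiction. The same applies to
each variable. Our expressions escape this bound because, in
Lemma~\ref{lem:sum}, the functions depending on $f$ are nested in one
another.
\end{remark}

\begin{remark}
The proof gives very large constants $C_\varepsilon$ and is not meant for
computation. Lemmas~\ref{lem:chain} and~\ref{lem:sum} both involve limits,
so we leave open whether exact representation is possible with a
subquadratic number of additions. Corollary~\ref{cor:two} uses a
particular function $g_1$, whereas the density theorem of~\cite{Ismailov}
allows any continuous non-affine one. In that corollary the number of
compositions depends on $f$ and on the accuracy.
\end{remark}

\section{Is a linear number of additions enough?}\label{sec:lower}

The answer is negative, so $\varepsilon$ cannot be taken equal to $0$ in
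Theorem~\ref{thm:main}. The proof combines a coloring argument of the kind
used by Alon and Maass~\cite{AM} with the Borsuk--Ulam theorem.

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$ there is a function $f\in C([0,1]^n)$ whose
uniform distance from every expression of size at most
$\frac1{20}n\log_2n$ is at least $1$.
\end{theorem}

\begin{proof}
For each pair of disjoint sets $A,B\subset[n]$ of equal size choose a
small closed cube in $[0,1]^n$, with local coordinates $\xi\in[-1,1]^n$.
Take these cubes disjoint, and let $f$ be a continuous function equal to
$\|\xi_A-\xi_B\|_2$ on the cube belonging to $(A,B)$.

Consider an expression of the stated size. Adding zero terms, we may
assume that every variable occurs and that the size is at most $\rho n$,
where $\rho=\frac1{10}\log_2n$. View the expression as a binary tree.
Repeatedly cut off a minimal subtree containing at least $n^{3/4}$ of the
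remaining leaves. This divides the tree into $t\le\rho n^{1/4}+1$ parts,
each with at most $2n^{3/4}$ leaves.

At least $n/2$ variables occur at most $2\rho$ times. Each of them shares
a part with at most $4\rho n^{3/4}$ variables, so at least $n^2/8$ ordered
pairs of them have no part in common. Color the parts red or blue at
random. Let $A$ and $B$ be the sets of variables occurring only in red
parts and only in blue parts, respectively. Then
\[
\Ex\,|A||B|\ge2^{-4\rho}n^2/8=n^{1.6}/8 .
\]
So for some coloring both sets have at least $n^{0.6}/8\ge t+1$ elements.
Shrink them to size exactly $t+1$.

For unit vectors $a,b\in\mathbb R^{t+1}$ let $x(a,b)$ be the point of the
cube of $(A,B)$ with $\xi_A=a$, $\xi_B=b$ and all other local coordinates
zero. The values at the roots of the $t$ parts, computed at $x(a,a)$,
define a continuous map from the sphere $S^t$ to $\mathbb R^t$. By the
Borsuk--Ulam theorem, it takes the same value at some $a$ and $-a$.

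At $x(a,-a)$ the leaves of a red part have the same values as at $x(a,a)$,
and those of a blue part have the same values as at $x(-a,-a)$. By
induction along the tree, the root of every part has the same value at all
three points. Hence the expression takes equal values at $x(a,a)$ and
$x(a,-a)$, whereas $f$ takes the values $0$ and $2$.
\end{proof}

Thus the least number of additions that suffices for the uniform
approximation of all continuous functions of $n$ variables is
$n^{1+o(1)}$, and it is not $O(n)$.

\begin{thebibliography}{99}

\bibitem{AM} N. Alon and W. Maass, Meanders and their applications in lower
bounds arguments, \emph{J. Comput. System Sci.} 37 (1988), 118--129.

\bibitem{Arnold} V. I. Arnold, On functions of three variables, \emph{Dokl.
Akad. Nauk SSSR} 114 (1957), 679--681.

\bibitem{Barrington} D. A. Barrington, Bounded-width polynomial-size
branching programs recognize exactly those languages in $NC^1$, \emph{J.
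Comput. System Sci.} 38 (1989), 150--164.

\bibitem{BC} M. Ben-Or and R. Cleve, Computing algebraic formulas using a
constant number of registers, \emph{SIAM J. Comput.} 21 (1992), 54--58.

\bibitem{CWW} Z. Cheng, L.-L. Wang and Z. Wang, Arbitrary-accuracy neural
approximation with optimal neuron count and optimal bit complexity,
arXiv:2609.35628.

\bibitem{Gallager} R. G. Gallager, \emph{Low-Density Parity-Check Codes},
MIT Press, 1963.

\bibitem{Gashkov} S. B. Gashkov, Complexity of approximate realization of
certain classes of functions of several variables by means of schemes and
formulas in certain bases consisting of continuous functions,
\emph{Vestnik Moskov. Univ. Ser. 1 Mat. Mekh.} (1986), no.~3, 48--57.

\bibitem{GI} N. J. Guliyev and V. E. Ismailov, Approximation capability of
two hidden layer feedforward neural networks with fixed weights,
\emph{Neurocomputing} 316 (2018), 262--269.

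\bibitem{GuruswamiIndyk} V. Guruswami and P. Indyk, Linear time encodable
and list decodable codes, \emph{Proc. 35th ACM Symposium on Theory of
Computing} (2003), 126--135.

\bibitem{Hrushovski} E. Hrushovski, A new strongly minimal set, \emph{Ann.
Pure Appl. Logic} 62 (1993), 147--166.

\bibitem{Ismailov} V. E. Ismailov, Two fixed functions can approximate any
continuous function using only addition and composition, arXiv:2605.26550.

\bibitem{Kahane} J.-P. Kahane, Sur le th\'eor\`eme de superposition de
Kolmogorov, \emph{J. Approx. Theory} 13 (1975), 229--234.

\bibitem{Kolmogorov} A. N. Kolmogorov, On the representation of continuous
functions of many variables by superposition of continuous functions of
one variable and addition, \emph{Dokl. Akad. Nauk SSSR} 114 (1957),
953--956.

\bibitem{Lorentz} G. G. Lorentz, Metric entropy, widths, and superpositions
of functions, \emph{Amer. Math. Monthly} 69 (1962), 469--485.

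\bibitem{MP} V. Maiorov and A. Pinkus, Lower bounds for approximation by
MLP neural networks, \emph{Neurocomputing} 25 (1999), 81--91.

\bibitem{MMY} A. Maiti, M. Michelle and H. Yang, Optimal neural network
approximation for high-dimensional continuous functions, arXiv:2409.02363.

\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing
families IV: Bipartite Ramanujan graphs of all sizes, \emph{SIAM J.
Comput.} 47 (2018), 2488--2509.

\bibitem{SYZ} Z. Shen, H. Yang and S. Zhang, Deep network approximation:
Achieving arbitrary accuracy with fixed number of neurons,
arXiv:2107.02397.

\bibitem{Spielman} D. A. Spielman, Linear-time encodable and decodable
error-correcting codes, \emph{IEEE Trans. Inform. Theory} 42 (1996),
1723--1731.

\bibitem{Sprecher} D. A. Sprecher, On the structure of continuous functions
of several variables, \emph{Trans. Amer. Math. Soc.} 115 (1965), 340--355.

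\bibitem{Sternfeld} Y. Sternfeld, Dimension, superposition of functions and
separation of points, in compact metric spaces, \emph{Israel J. Math.} 50
(1985), 13--53.

\bibitem{Yarotsky} D. Yarotsky, Elementary superexpressive activations,
arXiv:2102.10911.

\end{thebibliography}

\end{document}
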